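\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage[hidelinks]{hyperref}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\BK}{\text{BK}}
\newcommand{\rt}{\mathrm{rt}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{Short Detours Characterize Constant-Overhead\\ Interactive Coding over Edge-Transitive Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which networks allow synchronous, fully utilized protocols to be protected from independent bit flips with only a constant-factor increase in the number of rounds. Cliques are known to allow this, and stars are known not to. We answer the question for all edge-transitive graphs. A family of such graphs has bounded overhead if and only if the endpoints of each edge are joined by $\Omega(\log\Delta)$ edge-disjoint paths of bounded length, where $\Delta$ is the maximal degree.

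Both directions follow from theorems that assume no symmetry and apply to networks of broadcast links, any two of which meet in at most one party. If every transmission has $\lambda$ disjoint detours, and these have bounded length and place a balanced load on the network, then the overhead is $O(1+\frac{\log\Delta}{\lambda})$. This gives constant overhead for the hypercube, for every abelian Cayley graph, and for suitable grids of intersecting broadcast links. Conversely, suppose that a party has $d$ neighbours, and that for $\sqrt d$ of them all paths of length at most $\ell$ to that party can be cut by deleting $\mu$ sender--receiver pairs. Then the overhead is $\Omega(\theta/\log(\theta+2))$, where $\theta=\min\{\ell,\frac{\log d}{\mu}\}$, whatever the rest of the network looks like. The known $\Omega(\frac{\log n}{\log\log n})$ bound for the star is a special case.
\end{abstract}

\section{Introduction}\label{sec:intro}

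A long message can be protected from random noise at the price of a constant factor in its length~\cite{Shannon48}. A conversation is harder to protect, because it consists of short messages, none of which is known before the previous one has arrived. Schulman~\cite{S92,S96} proved that for two parties a constant factor nevertheless suffices.

For more parties, the price depends on how they are connected. Rajagopalan and Schulman~\cite{RS94} showed that a fully utilized protocol over a graph of maximal degree $\Delta$ can be simulated with an overhead of $O(\log\Delta)$ in the number of rounds. Alon et al.~\cite{ABEGH19} reduced the overhead to a constant for the clique, and to $O(m^3\log m)$ for regular graphs of mixing time $m$. Braverman et al.~\cite{BEGH18} proved that the star with $n$ leaves has overhead $\Theta(\frac{\log n}{\log\log n})$. (The lower bound of Gelles and Kalai~\cite{GK19} for cycles concerns protocols that are not fully utilized.)

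Mukherjee and Gelles~\cite{MG21} brought broadcast links into this line of work. In their network, $n_2$ links, each with $n_1$ parties of its own, meet at one central party. This interpolates between the star and the single noisy broadcast link of~\cite{Gal,GKS}. Their upper bounds change with the relation between $n_1$, which measures the help available to a party nearby, and $\log n_2$, which measures the reliability that the centre needs. Most of their schemes place a bit-exchange algorithm underneath the Rajagopalan--Schulman (RS) scheme.

These results do not say what it is about a network that makes a constant overhead possible. We show that for edge-transitive graphs the answer is a comparison of the kind that appears in~\cite{MG21}, between the number of short detours around an edge and the logarithm of the degree.

\subsection{Problem statement}\label{sec:prob}

\subsubsection{Communication model}
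A \emph{network} $G$ consists of $n$ parties and a collection of \emph{links}. A link is a set of at least two parties, and two links have at most one party in common. Parties on a common link are \emph{neighbours}, and $\Delta\geq2$ denotes the largest number of neighbours of a party. A \emph{port} is a pair $(u,L)$ with $u\in L$. Its \emph{owner} is $u$, and its \emph{listeners} are the other members of $L$. A \emph{wire} is an ordered pair $(u,v)$ of neighbours. It belongs to the port of $u$ to which $v$ listens. A \emph{graph} is a network whose links all have size two. It is \emph{edge-transitive} if any edge can be mapped to any other by an automorphism. Cliques, stars, complete bipartite graphs and hypercubes are examples.

\subsubsection{Fully utilized protocols}
In each round, every party sends one bit on each of its ports. These bits are functions of the party's input and of what it received in earlier rounds. The \emph{transcript} of a party lists all the bits that it sent and received. All protocols in this paper are of this kind.

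\subsubsection{Noise model}
Fix $\epsilon\in(0,\frac12)$. A \emph{reception} is a pair consisting of a round and a wire. Each reception is flipped with probability $\epsilon$, independently of the others. A \emph{simulation} of a noiseless protocol $\pi$ is a protocol for the noisy network, possibly with shared randomness. It succeeds if every party outputs its transcript in $\pi$. Let $T_G(R)$ be the least $N$ such that every $R$-round protocol has an $N$-round simulation that succeeds with probability at least $\frac23$ on every input. The \emph{overhead} of $G$ is
\[
h(G)\triangleq\limsup_{R\to\infty}\frac{T_G(R)}{R}.
\]
We always have $h(G)\geq1$. Indeed, if $\pi$ sends independent uniform bits, a party with $g$ neighbours has to learn $gR$ such bits from $gN$ receptions.

\subsection{Our results}\label{sec:res}

For a graph $G$, let $\kappa(G)$ be the least integer $\ell\geq2$ with the following property: after the deletion of any set of at most $\frac{\log\Delta}{\ell}$ edges, every two vertices that were adjacent in $G$ are still at distance at most $\ell$. For cliques and hypercubes $\kappa=O(1)$, and for stars $\kappa=\Theta(\log n)$.

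\begin{theorem}\label{th:main}
Every edge-transitive graph $G$ satisfies
\[
\Omega\Bigl(\frac{\kappa}{\log\kappa}\Bigr)\leq h(G)\leq\kappa^{O(\kappa)},\qquad\text{where }\kappa=\kappa(G).
\]
Consequently, a family of edge-transitive graphs has bounded overhead if and only if there are constants $\ell,c>0$ such that, in every graph of the family, the endpoints of each edge are joined by at least $c\log\Delta$ edge-disjoint paths of length at most $\ell$.
\end{theorem}

Symmetry is needed only to make the next two theorems meet. Each of them applies to general networks.

\begin{definition}\label{def:detour}
A \emph{detour} of the port $(u,L)$ is a sequence of distinct ports $(u_1,L_1),\ldots,(u_j,L_j)$ such that $u_1=u$, $u_{i+1}\in L_i$ for $i<j$, and $L\setminus\{u\}\subseteq L_j$. For integers $\lambda\geq1$ and $\ell\geq2$, a \emph{$(\lambda,\ell)$-detour system} assigns to each port $x$ a family $\cP_x$ of $\lambda$ pairwise disjoint detours of $x$, each with at most $\ell$ ports, so that every port lies on at most $\ell\lambda$ detours in all the families together.
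\end{definition}

In a graph, ports are directed edges, and every path from $u$ to $v$ is a detour of the edge directed from $u$ to $v$. The average port always lies on at most $\ell\lambda$ detours, so the last condition asks that the load be balanced.

\begin{theorem}\label{th:upper}
Suppose that a network has a $(\lambda,\ell)$-detour system. Then every $R$-round protocol has a deterministic simulation that takes
\[
\ell^{O(\ell)}\Bigl(1+\frac{\log\Delta}{\lambda}\Bigr)R
\]
rounds and fails with probability at most $n(2\Delta+2)^{-R}$.
\end{theorem}

Say that $u$ is \emph{$(\mu,\ell)$-separable} from $v$ if some set of at most $\mu$ wires meets every directed path of at most $\ell$ wires from $u$ to $v$.

\begin{theorem}\label{th:lower}
Let $v$ be a party with $d$ neighbours in a network $G$, and suppose that at least $\sqrt d$ of these neighbours are $(\mu,\ell)$-separable from $v$. Then
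\[
h(G)=\Omega\Bigl(\frac{\theta}{\log(\theta+2)}\Bigr),\qquad\text{where }\theta=\min\Bigl\{\ell,\frac{\log d}{\mu}\Bigr\}.
\]
\end{theorem}

For the star, Theorem~\ref{th:lower} gives the tight bound of~\cite{BEGH18}, so its logarithmic denominator cannot be removed. For the network of~\cite{MG21} it applies with $\theta=\frac{\log(n_1n_2)}{n_1}$, since a non-central party has $n_1$ outgoing wires. Here are some further consequences.

\begin{corollary}\label{cor:ex}
\begin{enumerate}[(a)]
\item Every Cayley graph of a finite abelian group, and in particular the hypercube, has overhead $O(1)$.
\item For $m,d\geq2$, the network with party set $\mathbb{Z}_m^d$ whose links are the axis-parallel lines has overhead $O(1+\frac{\log(md)}{\min\{m,d\}})$. This is $O(1)$ whenever $\log m\leq d\leq2^m$.
\item For fixed $\alpha>0$, the edge-transitive graphs with at least $n^{1+\alpha}$ edges have bounded overhead.
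\item If $np\to\infty$ and $np=n^{o(1)}$, then the overhead of the random graph $G(n,p)$ tends to infinity in probability.
\end{enumerate}
\end{corollary}

For the hypercube, the best earlier bound that we know of is the $O(\log\Delta)$ of~\cite{RS94}. Part~(a) also shows that rapid mixing is not needed for constant overhead at large degree. Part~(b) shows that intersections between broadcast links can be an advantage: on an isolated link with $m$ parties, exchanging one bit per party already takes $\Omega(\log\log m)$ rounds~\cite{GKS}. Part~(d) complements the constant overhead obtained in~\cite{ABEGH19} for random graphs of degree $n^{\Omega(1)}$.

Our results have three limitations. First, outside the edge-transitive graphs, the conditions of Theorems~\ref{th:upper} and~\ref{th:lower} need not match. For example, the network of~\cite{MG21} has detour systems only with $\lambda=1$, and Theorem~\ref{th:upper} does not improve the bounds known for it. Second, Theorem~\ref{th:main} determines when the overhead is bounded, but leaves an exponential gap when it is not. Third, we make no claim about computational efficiency.

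\subsection{Techniques overview}\label{sec:pt}

Our simulation has the two layers of~\cite{MG21}. The outer one is the RS scheme. The new part is the inner layer, which exchanges one bit per port in $O(1)$ rounds with error $e^{-\Omega(\lambda)}$, for fixed $\ell$. Sending each bit along all of its detours would achieve this error, but would take about $\lambda$ rounds. Instead, we reroute all the traffic through a sparse set of ports, so that it travels in bundles of about $b=\lambda^{1/(4\ell)}$ bits. Each bundle is encoded, and the codeword is spread over $b$ detours. This takes a constant number of rounds, but the error exponent is only of order $b$. We therefore concatenate the procedure with itself $8\ell$ times. Before each level, every bit is sent along a random detour, so that the symbols protecting one message seldom fall into the same bundle. An $\ell_2$ estimate shows that the exponent then grows all the way to $\Omega(\lambda)$.

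Encoding bundles and spreading them over many paths is the idea behind the clique scheme of~\cite{ABEGH19}; see also~\cite{FP25} for adversarial faults in the clique. Detour systems are close relatives of the low-congestion cycle covers of Parter and Yogev~\cite{PY19}. Rerouting over a sparse subnetwork was used against adversarial noise in~\cite{HS16}. Random intermediate routing and concatenation go back to Valiant~\cite{Val82} and Forney~\cite{For66}.

The lower bound starts from the idea of~\cite{BEGH18}: the party $v$ plays a pointer-chasing game with its neighbours, and at any moment some of them are cut off by noise for about $\theta$ rounds. A general network raises two new difficulties. A neighbour may have a huge degree, which it could use to publish its future answers in advance. We prevent this by making each answer depend on a fresh message from each of that neighbour's own neighbours. Also, the cuts of different neighbours may overlap. We show that the heavily shared wires are too few to matter. To measure progress, we use the density-restoring partitions of G\"o\"os, Pitassi and Watson~\cite{GPW17}, which Mao, Yang and Zhang~\cite{MYZ25} applied to two-party pointer chasing without noise.

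\subsection{Notation and conventions}\label{sec:not}

We write $[m]=\{1,\ldots,m\}$, and $\mathbf{1}\{\cdot\}$ is an indicator. Logarithms are to base two. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\epsilon$ only. Vectors are row vectors. A detour is identified with its set of ports when the order is irrelevant. Auxiliary symbols are local to the section that defines them.

\subsection{Organization}\label{sec:org}

Section~\ref{sec:tools} lists standard tools. Sections~\ref{sec:RS} and~\ref{sec:bitex} give the outer and inner layers, and prove Theorem~\ref{th:upper}. Section~\ref{sec:lower} proves Theorem~\ref{th:lower}. Section~\ref{sec:sym} derives Theorem~\ref{th:main} and Corollary~\ref{cor:ex}. Two proofs that adapt known arguments are in the appendices.

\section{Some basic tools}\label{sec:tools}

\subsection{Codes}

\begin{lemma}[Gilbert--Varshamov bound, see~\cite{vanlint}]\label{lem:gv}
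There is an integer $K_0$ such that, for every $m\geq1$, some code $\{0,1\}^m\to\{0,1\}^{K_0m}$ has minimum distance at least $K_0m/4$.
\end{lemma}

\begin{lemma}[Tree codes~\cite{S96}]\label{lem:tree}
There are a constant $c_0$ and an encoding $\cT$ of strings over $\{0,1,\BK\}$ by equally long strings over $\{0,1\}^{c_0}$ with the following properties. The $t$th symbol of $\cT(w)$ depends only on the first $t$ symbols of $w$. If $w,w'$ have length $t$ and first differ at position $t-j+1$, then $\cT(w)$ and $\cT(w')$ differ in at least $j/2$ positions.
\end{lemma}

\subsection{Probability bounds}

\begin{lemma}[see~\cite{MU05,AS}]\label{lem:prob}
Let $\xi_1,\ldots,\xi_m$ be independent random variables.
\begin{enumerate}[(a)]
\item (McDiarmid) If changing $\xi_i$ changes $f(\xi_1,\ldots,\xi_m)$ by at most $c_i$, then each of the events $f\geq\ex f+a$ and $f\leq\ex f-a$ has probability at most $\exp(-2a^2/\sum_ic_i^2)$.
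\item (Chernoff) If $\xi_i\in[0,1]$ and $\sum_i\ex\xi_i\leq a$, then $\Pr(\sum_i\xi_i>2a)\leq e^{-a/3}$.
\item (Majority) If $\xi_i\in\{0,1\}$ and $\ex\xi_i\leq q<\frac12$, then $\Pr(\sum_i\xi_i\geq m/2)\leq(2\sqrt{q(1-q)})^m$.
\item (Local lemma) Consider events of probability at most $p$, each determined by a subset of the variables. If each subset meets at most $\Lambda$ of the others and $ep(\Lambda+1)\leq1$, then with positive probability none of the events occurs.
\end{enumerate}
\end{lemma}

\subsection{Rounding}

The next lemma is a standard variant of the theorem of Beck and Fiala~\cite{BF81}.

\begin{lemma}\label{lem:round}
Each of finitely many items has a probability distribution over finitely many options, and each option uses at most $t$ resources. Then one can select an option of positive probability for each item so that, for every resource, the number of selected options using it exceeds its expectation by at most $2t$.
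\end{lemma}
\begin{IEEEproof}
Regard the probabilities as variables, and suppose that $f>0$ of them lie strictly between $0$ and $1$. At most $f/2$ items have such fractional variables, and fewer than $f/2$ resources are used by more than $2t$ of them. We can therefore move the fractional variables along a line, preserving the totals of these items and resources, until one more variable becomes $0$ or $1$. Repeat this until none is fractional. The total of a resource changes only after at most $2t$ of its variables remain fractional.
\end{IEEEproof}

\section{A Rajagopalan--Schulman scheme for general networks}\label{sec:RS}

\begin{definition}
In a \emph{bit-exchange algorithm}, every port has an input bit, known to its owner, and every listener of the port outputs an estimate of that bit. The algorithm has \emph{error} $p$ if, for all inputs, each single estimate is wrong with probability at most $p$.
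\end{definition}

\begin{theorem}\label{th:rs}
Suppose that a network has a deterministic $N$-round bit-exchange algorithm with error $c_0^{-1}(2\Delta+2)^{-25}$. Then every $R$-round protocol $\pi$ has a deterministic simulation with $2c_0(R+1)N$ rounds that fails with probability at most $n(2\Delta+2)^{-R}$.
\end{theorem}

This is the theorem of~\cite{RS94}, together with the observation of~\cite{MG21} that the RS scheme can be run over broadcast links. We need it for general networks, and with errors that may be correlated across wires, so we give a proof in Appendix~\ref{app:rs}.

The simulation is shown in Algorithm~\ref{alg:rs}. The protocol $\pi$ is padded with zeros. Every party keeps a stack, whose $j$th entry has a \emph{received part}, for round $j-1$ of $\pi$, and a \emph{sent part}, for round $j$. The first entry has an empty received part. Each port has a \emph{stream} over $\{0,1,\BK\}$. Replaying a stream means pushing its bits onto an initially empty stack and popping, if possible, at each $\BK$.

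\begin{algorithm}
\caption{The simulation (actions of one party)}\label{alg:rs}
\begin{algorithmic}[1]
\For{$t=1$ \textbf{to} $2(R+1)$}
\State For each neighbour, decode the $t-1$ symbols received so far to a nearest codeword of $\cT$
\State Replay the decoded streams to get an estimated stack of bits for each neighbour
\State $d\gets$ depth of the party's own stack
\If{all estimated stacks have depth $\geq d$, and their position $j$ matches the received part of entry $j+1$ for all $1\leq j<d$}
\State Push entry $d+1$, with received part copied from position $d$ of the estimates and sent part computed by $\pi$
\State Append to the stream of each port its new bit
\Else
\State Pop an entry, and append $\BK$ to the stream of each port
\EndIf
\State On each port, send the $t$th symbol of the encoded stream, using $c_0$ bit exchanges
\EndFor
\State \Return the transcript recorded in the first $R+1$ entries
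\end{algorithmic}
\end{algorithm}

\section{Bit exchange over detours}\label{sec:bitex}

Theorem~\ref{th:upper} follows at once from Theorem~\ref{th:rs} and the next statement.

\begin{theorem}\label{th:exch}
A network with a $(\lambda,\ell)$-detour system has, for every $p\in(0,1)$, a deterministic bit-exchange algorithm with error $p$ and $\ell^{O(\ell)}(1+\frac{\log(1/p)}{\lambda})$ rounds.
\end{theorem}

Let $C$ be a sufficiently large absolute constant. If $\lambda<\ell^{C\ell}$, it is enough to repeat each bit $O(1+\log\frac1p)$ times. We thus assume that $\lambda\geq\ell^{C\ell}$, and put $b\triangleq\lceil\lambda^{1/(4\ell)}\rceil$. Since $b\geq\ell^{C/4}$ and $\log\lambda\leq4\ell\log b$, we have
\begin{equation}\label{eq:b}
\sqrt\lambda\leq b^{2\ell}\leq4^\ell\sqrt\lambda,\qquad b^{1/4}\geq22\ell^4(1+\log\lambda).
\end{equation}
The random choices below are made once, when the algorithm is designed.

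\subsection{Sensitivity matrices}

We keep track of how strongly each estimate depends on each port.

\begin{definition}\label{def:sens}
Let $M$ be a nonnegative matrix with rows and columns indexed by ports. A deterministic bit-exchange algorithm has \emph{sensitivity matrix} $M$ if, for every port $x$ and every listener $v$ of $x$, the receptions can be given nonnegative weights so that:
\begin{enumerate}[(i)]
\item for every port $y$, the receptions on the wires of $y$ have total weight at most $M(x,y)$;
\item for all inputs and every set of flipped receptions of total weight less than $1$, the party $v$ outputs the bit of $x$.
\end{enumerate}
\end{definition}

The one-round algorithm that just sends the bits has the identity as a sensitivity matrix.

\begin{lemma}\label{lem:comp}
Let $\mathcal A,\mathcal A'$ have sensitivity matrices $M,M'$. If every round of $\mathcal A$ is carried out by a run of $\mathcal A'$, then the resulting algorithm has sensitivity matrix $MM'$.
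\end{lemma}
\begin{IEEEproof}
Fix $x$ and $v$, and let $w$ be their weights in $\mathcal A$. Each reception $\rho$ of $\mathcal A$ is now an estimate produced by a run of $\mathcal A'$, and has its own weights $w'_\rho$ on the receptions of that run. Use the weights $\sum_\rho w(\rho)w'_\rho$. They put at most $\sum_yM(x,y)M'(y,z)$ on the port $z$. If $\rho$ is wrong, the flips weigh at least $1$ under $w'_\rho$. Hence the $w$-weight of the wrong receptions of $\mathcal A$ is at most the new weight of the flips, which gives~(ii).
\end{IEEEproof}

We aim for a sensitivity matrix whose rows have $\ell_1$ norm $\ell^{O(\ell)}$ and $\ell_2$ norm $\ell^{O(\ell)}/\sqrt\lambda$.

\subsection{Bundles}

A \emph{bundle} $\beta$ is a set of at most $b$ ports, equipped with a port called its \emph{carrier} and with $b$ \emph{lanes}. Each lane is one of the $\lambda$ detours of the carrier, and lanes may repeat. Different bundles may have the same members.

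\begin{lemma}\label{lem:bundles}
There are a collection of bundles, and a detour $\rt(y)\in\cP_y$ for each port $y$, such that:
\begin{enumerate}[(i)]
\item for each $s\in\rt(y)$, exactly one bundle with carrier $s$ contains $y$, and no other bundle contains $y$;
\item every port lies on at most $7\ell^2$ lanes in total.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a port $g$, let $\Gamma(g)$ be the set of ports $s$ such that a detour in $\cP_s$ contains $g$. Then $|\Gamma(g)|\leq\ell\lambda$. Form a set $S$ by taking each port independently with probability $1/b$. For a detour $P$ of the system, let
$\omega(P)=\frac1\lambda b^{|P|}\,\mathbf{1}\{P\subseteq S\}$, so that $\ex\,\omega(P)=\frac1\lambda$. Define
\[
U_y=\sum_{P\in\cP_y}\omega(P),\qquad
V_g=\frac1\lambda\sum_{s\in\Gamma(g)}\Bigl(b\,\mathbf{1}\{s\in S\}+\sum_{P\ni s}\omega(P)\Bigr),
\]
where the last sum is over the detours of all the families. Then $\ex U_y=1$ and $\ex V_g\leq\ell(1+\ell)\leq2\ell^2$.

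The variable $U_y$ depends on at most $\ell\lambda$ ports, and each of them changes it by at most $b^\ell/\lambda$, because the detours in $\cP_y$ are disjoint. A port $f$ changes $V_g$ by at most
\[
c_f=\frac b\lambda\mathbf{1}\{f\in\Gamma(g)\}+\frac{b^\ell}{\lambda^2}\sum_{P\ni f}|P\cap\Gamma(g)|\leq\frac{2\ell^2b^\ell}{\lambda}.
\]
Moreover, $\sum_P|P\cap\Gamma(g)|\leq(\ell\lambda)^2$, so $\sum_fc_f\leq2\ell^3b^\ell$. For both variables, the sum of the squared changes is therefore at most $4\ell^5b^{2\ell}/\lambda$, which is at most $\lambda^{-1/3}$ by~\eqref{eq:b} and the choice of $C$. By Lemma~\ref{lem:prob}(a), each of the events $U_y<\frac12$ and $V_g>3\ell^2$ has probability at most $\exp(-\lambda^{1/3}/2)$. Each event depends on $\lambda^{O(1)}$ ports, and each port affects $\lambda^{O(1)}$ events. By the local lemma, we may fix $S$ so that none of them occurs.

Give the detour $P\in\cP_y$ the probability $\omega(P)/U_y\leq2\omega(P)$, and apply Lemma~\ref{lem:round} with ports as resources. We obtain detours $\rt(y)\subseteq S$ such that each $s\in S$ lies on at most $2\sum_{P\ni s}\omega(P)+2\ell$ of them. Split $\{y:s\in\rt(y)\}$ into as few sets of size at most $b$ as possible, and make these the bundles with carrier $s$. This gives~(i). Since $2\ell\leq b$, the number of bundles with carrier $s\in S$ is at most $\frac2b(b+\sum_{P\ni s}\omega(P))$. Thus at most $2\lambda V_g/b\leq6\ell^2\lambda/b$ bundles have their carrier in $\Gamma(g)$.

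If every lane were a uniformly random detour of its carrier, the expected number of lanes through $g$ would consequently be at most $\frac{6\ell^2\lambda}{b}\cdot\frac b\lambda=6\ell^2$. A second application of Lemma~\ref{lem:round} gives lanes for which this number is at most $6\ell^2+2\ell\leq7\ell^2$ for every $g$.
\end{IEEEproof}

Fix these bundles. In a \emph{bundle step}, the owner of the carrier of each bundle holds a word of $2\ell b$ bits for that bundle, and transfers it to the listeners of the carrier as follows. It encodes the word by Lemma~\ref{lem:gv} into $Kb$ bits, where $K=2\ell K_0$, and cuts the codeword into $b$ pieces of $K$ bits. The $i$th piece is forwarded along the $i$th lane, without decoding on the way. Here and below, a party that needs a value which it has sent itself uses its own copy. Each listener decodes to a nearest codeword. By Lemma~\ref{lem:bundles}(ii), all the bundles together need $7\ell^2K$ rounds per hop, and hence $7\ell^3K$ rounds in all.

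A listener decodes correctly if fewer than $Kb/8$ of the receptions that bring the pieces to it are flipped. Give each of these receptions the weight $\frac{8}{Kb}$. For a bundle $\beta$, the weight on the port $g$ is then at most
\[
Q(\beta,g)\triangleq\frac8b\cdot|\{\text{lanes of $\beta$ that contain $g$}\}|.
\]
The matrix $Q$ has row sums at most $8\ell$ and column sums at most $56\ell^2/b$. By the Cauchy--Schwarz inequality, every vector $z$ satisfies
\begin{equation}\label{eq:Q}
\|zQ\|_2^2\leq\sum_g\Bigl(\sum_\beta Q(\beta,g)\Bigr)\Bigl(\sum_\beta Q(\beta,g)z_\beta^2\Bigr)\leq\frac{448\,\ell^3}{b}\|z\|_2^2.
\end{equation}

\subsection{One level of relaying}

Choose a detour $J_x\in\cP_x$ for every port $x$, and let $Z(x,\beta)\triangleq|J_x\cap\beta|$. The row sums of $Z$ are at most $\ell^2$. Call the choice $J$ \emph{admissible} if the column sums of $Z$ are at most $2\ell b$.

An admissible $J$ defines a bit-exchange algorithm Relay$(J)$. The \emph{itinerary} of $x$ is obtained from $J_x$ by replacing each port $y$ with the bundles that contain $y$, in the order in which their carriers appear on $\rt(y)$. It has length at most $\ell^2$, and it contains $\beta$ exactly $Z(x,\beta)$ times. The algorithm performs $\ell^2$ bundle steps. In step $i$, the bit of $x$ occupies a fixed position in the word of the $i$th bundle of its itinerary. Admissibility guarantees that there is room, and unused positions are set to zero.

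By Definition~\ref{def:detour}, once the bit has passed the bundles of $y$, every member of the link of $y$ has a copy of it. So the bit is available wherever it is needed next, and it finally reaches all the listeners of $x$. The copy that a listener outputs has gone through at most one decoding for each position of the itinerary. It is correct if all these decodings are correct, whatever the other bits of the words may be. Adding up the weights of these decodings, we see that Relay$(J)$ has sensitivity matrix $ZQ$.

The algorithm takes $\ell^{O(1)}$ rounds. The matrix $ZQ$ has row sums at most $8\ell^3$. It has at most $\ell^2\cdot\ell b$ nonzero entries in each row, and at most $7\ell^2\cdot2\ell b=14\ell^3b$ in each column. The next lemma says that a suitable $J$ flattens the rows of a given matrix.

\begin{lemma}\label{lem:flat}
Let $M$ be a nonnegative matrix, indexed by ports, with at most $\lambda^3$ nonzero entries in each row and each column. Then there is an admissible $J$ such that every row $w$ of $M$ satisfies
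\[
\|wZQ\|_2\leq\frac{22\ell^3}{\sqrt\lambda}\|w\|_1+b^{-1/4}\|w\|_2 .
\]
\end{lemma}
\begin{IEEEproof}
Choose the $J_x$ independently and uniformly. The rows $Z_x$ of $Z$ are then independent, and $\|Z_x\|_2\leq\|Z_x\|_1\leq\ell^2$.

The column sum of a bundle $\beta$ is a sum of independent variables in $[0,\ell]$. Its mean is at most $\ell b$, since each member of $\beta$ lies on at most $\ell\lambda$ detours. By Lemma~\ref{lem:prob}(b), it exceeds $2\ell b$ with probability at most $e^{-b/3}$.

Now fix a nonzero row $w$. The detours in $\cP_x$ are disjoint, so $\ex Z(x,\beta)\leq b/\lambda$. Hence
\[
\|\ex\,wZ\|_2^2\leq\|\ex\,wZ\|_1\,\|\ex\,wZ\|_\infty\leq\ell^2\frac b\lambda\|w\|_1^2 .
\]
Let $F=\|wZ-\ex\,wZ\|_2$. By independence, $\ex F^2\leq\sum_xw_x^2\,\ex\|Z_x\|_2^2\leq\ell^4\|w\|_2^2$. Changing $J_x$ changes $F$ by at most $2\ell^2w_x$. By Lemma~\ref{lem:prob}(a), the event $F>\ell^2(1+\log\lambda)\|w\|_2$ has probability at most $\exp(-\frac12\log^2\lambda)$.

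By~\eqref{eq:b}, the last bound also holds for the events of the bundles. The event of a bundle depends on at most $b\ell\lambda$ of the choices $J_x$, and the event of a row depends on at most $\lambda^3$. Each $J_x$ affects at most $\ell^2\lambda$ bundles and at most $\lambda^3$ rows. The local lemma therefore gives an admissible $J$ for which every row satisfies
\[
\|wZ\|_2\leq\ell\sqrt{b/\lambda}\,\|w\|_1+\ell^2(1+\log\lambda)\|w\|_2 .
\]
The lemma follows from~\eqref{eq:Q} and~\eqref{eq:b}.
\end{IEEEproof}

\subsection{Concatenating the levels}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exch}]
Let $\mathcal A_0$ be the one-round algorithm, and let $M_0$ be the identity. For $0\leq i<8\ell$, take the $J$ that Lemma~\ref{lem:flat} gives for $M_i$, and obtain $\mathcal A_{i+1}$ by carrying out every round of $\mathcal A_i$ with Relay$(J)$. By Lemma~\ref{lem:comp}, it has sensitivity matrix $M_{i+1}=M_iZQ$. Lemma~\ref{lem:flat} applies at every level, since the number of nonzero entries in a row or column of $M_i$ is at most $(14\ell^3b)^{8\ell}\leq(28\ell^3)^{8\ell}\lambda^2\leq\lambda^3$.

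The rows of $M_i$ have $\ell_1$ norm at most $(8\ell^3)^i$. If $\eta_i$ is their largest $\ell_2$ norm, then $\eta_0=1$ and
\[
\eta_{i+1}\leq\frac{22\ell^3(8\ell^3)^i}{\sqrt\lambda}+b^{-1/4}\eta_i .
\]
Recall that $b^{-2\ell}\leq\lambda^{-1/2}$. It follows that, for some $A=\ell^{O(\ell)}$ that does not depend on $C$, every row $w$ of $M_{8\ell}$ has $\|w\|_1\leq A$ and $\|w\|_2^2\leq A/\lambda$. By Definition~\ref{def:sens}(i), the weights on the receptions obey the same two bounds. The algorithm $\mathcal A_{8\ell}$ takes $\ell^{O(\ell)}$ rounds.

Run it over the noisy network, repeating each round an odd number $O(\log A)$ of times and taking majorities. Its receptions are then flipped independently, each with probability at most $\frac1{2A}$. For any one estimate, the weight of the flips has mean at most $\frac12$. By Lemma~\ref{lem:prob}(a), it reaches $1$ with probability at most $q=e^{-\lambda/(2A)}$, and $q\leq\frac1{16}$ because $C$ is large. Finally, the majority of $m$ independent runs is wrong with probability at most $(2\sqrt q)^m\leq q^{m/4}$. This is at most $p$ for some $m=O(1+\frac A\lambda\log\frac1p)$.
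\end{IEEEproof}

\section{A lower bound for general networks}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. Put
\[
W\triangleq\Bigl\lfloor\min\Bigl\{\ell,\frac{\log d}{30\mu\log(1/\epsilon)}\Bigr\}\Bigr\rfloor .
\]
Since $h(G)\geq1$, we may assume that $W$, and hence $d$, exceeds a large absolute constant. We have to show that $h(G)=\Omega(W/\log W)$. Let $k\triangleq4\lceil\log W\rceil\geq8$.

\subsection{The hard protocol}

For each separable neighbour $u$ of $v$, fix a set $C_u$ of at most $\mu$ wires that meets all paths of at most $\ell$ wires from $u$ to $v$. The direct wire and the paths through common neighbours are wire-disjoint, so $u$ and $v$ have at most $\mu-1$ common neighbours. We can thus greedily choose $D\geq\sqrt d/\mu$ separable neighbours, no two of which are neighbours of each other. We call them \emph{leaves}. As $\mu\leq\log d$, we have
\begin{equation}\label{eq:par}
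d\leq D^3,\qquad W\mu\leq\log D,\qquad(2\epsilon)^{W\mu}\geq D^{-1/10}.
\end{equation}
The neighbours of a leaf $u$, other than $v$, are its \emph{helpers}, and they form the set $Y_u$. No helper is a leaf.

The input of $v$, of each leaf and of each helper is a \emph{table}, that is, a finite array of \emph{cells} that each hold $k$ bits. The table of party $p$ is $X_p$. The other parties have no input. The protocol $\pi$ has $m$ \emph{levels}. Level $r$ consists of four stages of $k$ rounds, in which the following strings are sent on all the ports of their senders, and all other bits are zero.
\begin{enumerate}
\item The party $v$ sends the query $q_r=X_v(a_1,\ldots,a_{r-1})$.
\item Every leaf repeats $q_r$.
\item Every helper $w$ sends the echo $e_{r,w}=X_w(q_1,\ldots,q_r)$.
\item Every leaf $u$ sends the answer $a_{r,u}=X_u\bigl(q_1,\ldots,q_r,(e_{r,w})_{w\in Y_u}\bigr)$. We write $a_r$ for the list of all these answers.
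\end{enumerate}
Each table has one cell for each level and each possible argument. The cells that are read in the noiseless run are called \emph{true}. The protocol has $R=4km$ rounds.

Let all cells be independent and uniform. Consider an $N$-round simulation of $\pi$, and fix its coins so that it succeeds with probability at least $\frac23$ over the inputs and the noise. We generate the noise in the following equivalent way. Each reception is \emph{jammed} independently with probability $2\epsilon$, and a jammed reception delivers a fresh uniform bit. By ``the noise'' we mean the jamming pattern together with these fresh bits. It is convenient to generate it for $N+W$ rounds.

\subsection{Exposing cells}

The next lemma turns partial information about a table into a short list of fully known cells, outside which the table remains hard to guess. It is an entropy form of the density-restoring argument of~\cite{GPW17}, and is proved in Appendix~\ref{app:exp}.

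\begin{lemma}\label{lem:exp}
Let $X$ be a uniform table with $k\geq8$ bits per cell, and let $g\geq1$. Let $T_1,\ldots,T_N$ be random variables, arbitrarily correlated with $X$, that each take at most $2^{2g}$ values. Then there are random variables $O_1,\ldots,O_N$, with $O_t$ a function of $(X,T_1,\ldots,T_t)$, such that the histories $\cH_t=(T_1,O_1,\ldots,T_t,O_t)$ have the following properties.
\begin{enumerate}[(i)]
\item $\cH_t$ determines a set $F_t$ of cells and their contents, and $\emptyset=F_0\subseteq F_1\subseteq\cdots\subseteq F_N$.
\item Given $\cH_t$, any $j$ cells outside $F_t$ hold any prescribed contents with probability at most $2^{-kj/2}$.
\item $\ex|F_N|\leq gN$.
\end{enumerate}
\end{lemma}

The cells of $F_t\setminus F_{t-1}$ are \emph{exposed at time $t$}. Cells outside $F_N$ have exposure time $\infty$. Exposure is a device of the analysis and does not affect the simulation.

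The \emph{traffic} $T^p_t$ of a party $p$ consists of the bits that it receives in round $t-1$ and the bits that it sends in round $t$. A party with $g$ neighbours has at most $2g$ bits of traffic at each time. We apply Lemma~\ref{lem:exp} in three ways:
\begin{itemize}
\item to $X_v$ and the traffic of $v$, with histories $\cH^v_t$;
\item for each leaf $u$, to $X_u$ and the traffic of $u$, with histories $\cH^u_t$;
\item for each leaf $u$, to the combined table $(X_w)_{w\in Y_u}$ and the traffic \emph{of $u$}, with histories $\widetilde\cH^u_t$. We say that these cells are exposed \emph{to $u$}.
\end{itemize}
In expectation, the first process exposes at most $dN$ cells, and each of the others exposes at most $(|Y_u|+1)N$ cells.

Let $\tau_r$ and $\tau_{r,u}$ be the exposure times of the true level-$r$ cells of $X_v$ and $X_u$. We measure progress by
\[
\sigma_r\triangleq\max\{\tau_1,\ldots,\tau_r\}.
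\]

We shall use the rectangle property of protocols. Let $S$ be $\{v\}$ or a set of leaves, and prescribe the traffic of the parties in $S$ up to time $t$. By induction on the rounds, this traffic occurs exactly when two conditions hold. First, each $p\in S$ sends the prescribed bits when it is fed the prescribed receptions, which is a condition on $X_p$ alone. Second, the prescribed receptions occur when the parties in $S$ are made to send the prescribed bits, which is a condition on the other inputs and the noise. Prescribing all of $\cH^p_t$ adds only a further condition on $X_p$.

To \emph{freeze all but $S$ at time $t$} means to condition on $(\cH^p_t)_{p\in S}$, on the inputs of the parties outside $S$, and on all the noise. By the previous paragraph, the tables of $S$ are then independent, and each has the same distribution as it has given its own history. In particular, Lemma~\ref{lem:exp}(ii) still holds for each of them. Freezing determines all bits sent and received in rounds $1,\ldots,t$, and also the bits that the parties outside $S$ send in round $t+1$.

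\begin{lemma}\label{lem:guess}
\begin{enumerate}[(a)]
\item Freeze all but $\{v\}$ at time $t$. For every fixed sequence $\alpha$, the probability that $(q_1,\ldots,q_r)=\alpha$ and $\sigma_r>t$ is at most $2^{-k/2}$.
\item Freeze all but a set $S$ of leaves at time $t$. For every fixed level-$(r+1)$ cell of $X_v$, the probability that it is true and that $\tau_{r,u}>t$ for at least $s$ leaves $u\in S$ is at most $2^{-ks/2}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The frozen tables determine the answers that the queries $\alpha$ would receive, and these answers name $r$ fixed cells of $X_v$. The event requires that these cells hold $\alpha$ and that one of them is not exposed by time $t$. The second requirement is decided by the conditioning. If it is met, apply Lemma~\ref{lem:exp}(ii) to that cell.

(b) The argument of the cell specifies values for $a_1,\ldots,a_r$. Together with the frozen tables of $v$ and of the helpers, these determine the queries and the echoes up to level $r$. They thus name one fixed level-$r$ cell of each $X_u$, $u\in S$, and the content that it must hold. The event requires that at least $s$ of these cells are not exposed by time $t$. Apply Lemma~\ref{lem:exp}(ii) to each of them and use independence.
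\end{IEEEproof}

A successful simulation has to expose the true cells of $X_v$. Indeed, freezing all but $\{v\}$ at time $N$ determines the output of a leaf, which includes a guess for $(q_1,\ldots,q_m)$. By Lemma~\ref{lem:guess}(a),
\begin{equation}\label{eq:reach}
\Pr(\sigma_m\leq N)\geq\tfrac23-2^{-k/2}\geq0.6 .
\end{equation}

The echoes ensure that a leaf is seldom ahead of $v$, however large its degree is.

\begin{lemma}\label{lem:early}
For every leaf $u$, the expected number of levels $r$ with $\tau_{r,u}\leq\sigma_r\leq N$ is at most $6N/W$.
\end{lemma}
\begin{IEEEproof}
Let $g=|Y_u|$. Consider either of the two exposure processes that use the traffic of $u$. Call a level-$r$ cell of that process \emph{premature} if it is true and is exposed at a time at most $\min\{\sigma_r,N\}$. Freezing all but $\{v\}$ at time $t$ determines which cells the process exposes at time $t+1$. The argument of each such cell specifies a sequence of queries, so by Lemma~\ref{lem:guess}(a) the cell is premature with probability at most $2^{-k/2}$. Summing over $0\leq t<N$, the process has at most $2^{-k/2}(g+1)N$ premature cells in expectation. Applied to $X_u$, this proves the lemma when $g=0$.

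Let $g\geq1$, and consider the levels with $\tau_{r,u}\leq\sigma_r\leq N$. Suppose first that at least $g/2$ of the true level-$r$ cells of the helpers are exposed to $u$ by time $\tau_{r,u}$. All of these cells are premature. The expected number of such levels is therefore at most $\frac2g\cdot2^{-k/2}(g+1)N\leq4\cdot2^{-k/2}N$.

For the remaining levels, fix $t$ and condition on $\widetilde\cH^u_t$ and $X_u$. This determines the cells of $X_u$ that are exposed at time $t$. Given the traffic of $u$, the table $X_u$ is independent of the other inputs, so Lemma~\ref{lem:exp}(ii) still holds for the tables of the helpers. The argument of a cell of $X_u$ names $g$ cells of the helpers and specifies their contents. If more than $g/2$ of these are not exposed to $u$ by time $t$, then the cell of $X_u$ is true with probability at most $2^{-kg/4}$. Summing over $t$, the expected number of remaining levels is at most $2^{-kg/4}(g+1)N\leq2\cdot2^{-k/4}N$. Finally, $2^{-k/4}\leq1/W$.
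\end{IEEEproof}

\subsection{Counting the levels}

Let $C^*$ be the set of wires that lie in $C_u$ for more than $D^{2/3}$ leaves $u$. Then $|C^*|\leq\mu D^{1/3}$. A leaf $u$ is \emph{stalled at time $t$} if all the receptions on $C_u\setminus C^*$ in rounds $t+1,\ldots,t+W$ are jammed. Put $s=\sqrt D$. By~\eqref{eq:par}, $W|C^*|\leq s$.

Call a level $r\leq m-1$ \emph{reached} if $\sigma_r\leq N$, and let $U_r$ be the set of leaves with $\tau_{r,u}>\sigma_r$. We assign each reached level to the first of the following five types that applies, and bound the expected number of levels of each type.

\emph{Type 1: $|U_r|<D/2$.} Lemma~\ref{lem:early} counts such a level for more than $D/2$ leaves. The expected number is thus at most $12N/W$.

\emph{Type 2: $\tau_{r+1}\leq\sigma_r$.} Here the true level-$(r+1)$ cell of $X_v$ is exposed at a time $t$ such that $\tau_{r,u}>t$ for at least $D/2$ leaves. Freezing all but the leaves at time $t$ determines which cells of $X_v$ are exposed at that time. Apply Lemma~\ref{lem:guess}(b) to each of them and sum over $t$. The expected number is at most $2^{-kD/4}dN$, which is at most $N/W$ by~\eqref{eq:par}.

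\emph{Type 3: fewer than $s$ leaves of $U_r$ are stalled at time $\sigma_r$.} Fix $r$ and $t$, and condition on the inputs and on the noise of rounds $1,\ldots,t$. This decides whether $\sigma_r=t$, and if so it determines $U_r$. Suppose that $\sigma_r=t$ and $|U_r|\geq D/2$, and let $\xi$ be the number of leaves of $U_r$ that are stalled at time $t$. By~\eqref{eq:par}, $\ex\xi\geq\frac12D^{9/10}\geq2s$. Each set $C_u\setminus C^*$ meets at most $\mu D^{2/3}$ such sets, so $\mathrm{Var}(\xi)\leq\mu D^{2/3}\,\ex\xi$. By Chebyshev's inequality,
\[
\Pr(\xi<s)\leq\frac{4\mu D^{2/3}}{\ex\xi}\leq\frac1{10}.
\]
The expected number of levels of this type is therefore at most $m/10$.

\emph{Type 4: $\tau_{r+1}\leq\sigma_r+W$.} Such a level is not of Type~2, so $\sigma_{r+1}>\sigma_r$. Hence, for each $t\in[N]$, at most one level of this type has $\sigma_r=t$. Fix $t$. Let $S$ be the set of leaves stalled at time $t$, which depends only on the noise. Let $\cL_t$ be the set of cells of $X_v$ exposed at the times $t+1,\ldots,t+W$. Let $\zeta$ be the string delivered on the wires of $C^*$ in rounds $t+1,\ldots,\min\{t+W,N\}$. It has at most $s$ bits.

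Freeze all but $S$ at time $t$. We claim that $\cL_t$ is then a function of $\zeta$. Delete the wires of $C^*\cup\bigcup_{u\in S}C_u$. What they deliver during these rounds is determined by $\zeta$ and the noise. Measure directed distances from $S$ along the remaining wires. For $0\leq j\leq W$, the bits received up to round $t+j$ by any party at distance more than $j$ are determined. This holds for $j=0$ by the freezing. For $j\geq1$, the remaining wires into such a party come from parties at distance more than $j-1$, whose inputs are frozen and whose earlier receptions are determined by induction. The party $v$ is at distance more than $\ell\geq W$, and the claim follows.

The possible values of $\cL_t$ that have at most $2^s$ cells therefore contain at most $2^{2s}$ cells between them. If a level $r$ of Type~4 has $\sigma_r=t$, then the true level-$(r+1)$ cell of $X_v$ lies in $\cL_t$, and at least $s$ leaves of $S$ have $\tau_{r,u}>t$. By Lemma~\ref{lem:guess}(b) and Markov's inequality, the unconditional probability that such a level exists is at most
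\[
\Pr(|\cL_t|>2^s)+2^{2s}\cdot2^{-ks/2}\leq2^{-s}\,\ex|\cL_t|+2^{-2s}.
\]
Since $\sum_t\ex|\cL_t|\leq WdN$, the expected number of levels of this type is at most $(Wd+1)2^{-s}N$, which is at most $N/W$ by~\eqref{eq:par}.

\emph{Type 5: $\sigma_{r+1}>\sigma_r+W$.} Every remaining reached level is of this type. The values $\sigma_r$ of these levels lie in $[N]$ and are more than $W$ apart, so there are at most $N/W+1$ of them.

By~\eqref{eq:reach}, the expected number of reached levels is at least $0.6(m-1)$. Adding the five bounds gives
\[
0.6(m-1)\leq\frac{15N}{W}+\frac m{10}+1,\qquad\text{and so}\qquad N\geq\frac{(m-4)W}{30}.
\]
Since $R=4km$, letting $m\to\infty$ yields $h(G)\geq\frac{W}{120k}=\Omega(W/\log W)$. This proves Theorem~\ref{th:lower}.

\section{Edge-transitive graphs and other examples}\label{sec:sym}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
For the lower bound we may assume that $\kappa\geq3$. Let $\ell=\kappa-1$. The endpoints of some edge can be put at distance more than $\ell$ by deleting at most $\frac{\log\Delta}{\ell}$ edges. By edge-transitivity, this holds for every edge. Each edge consists of two wires, so Theorem~\ref{th:lower} applies at a vertex of degree $\Delta$ with $\mu=\frac{2\log\Delta}{\ell}$ and $\theta=\ell/2$.

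For the upper bound, fix an edge $e_0$ and a maximal family of edge-disjoint paths of length at most $\kappa$ between its endpoints. Let $\lambda$ be the number of paths. They use at most $\kappa\lambda$ edges, and deleting these edges puts the endpoints at distance more than $\kappa$. Hence
\begin{equation}\label{eq:lam}
\lambda>\frac{\log\Delta}{\kappa^2}.
\end{equation}
For each edge $e$, move the family to $e$ by a uniformly random automorphism among those that map $e_0$ to $e$. By symmetry, the expected number of families that use an edge is the same for all edges, so it is at most $\kappa\lambda$. Lemma~\ref{lem:round}, with $t=\kappa\lambda$, selects one family for each edge so that every edge is used at most $3\kappa\lambda$ times. Traversing each path in both directions gives a $(\lambda,3\kappa)$-detour system. Theorem~\ref{th:upper} and~\eqref{eq:lam} now give $h(G)\leq(3\kappa)^{O(\kappa)}(1+\kappa^2)=\kappa^{O(\kappa)}$.

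Thus a family of edge-transitive graphs has bounded overhead exactly when $\kappa$ is bounded on it. If $\kappa$ is bounded, \eqref{eq:lam} provides the required paths. Conversely, if every edge has $c\log\Delta$ edge-disjoint paths of length at most $\ell$, then any integer larger than $\max\{\ell,1/c,1\}$ has the property that defines $\kappa$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ex}]
(a) If $\Delta\leq3$, let every port be its own detour. Otherwise, give the directed edge from $g$ to $g+s$ the paths $g,\ g+t,\ g+t+s,\ g+s$, for $\Delta-2$ generators $t\neq\pm s$. No two of these paths share a directed edge. Over the whole graph, a directed edge occurs at most $\Delta$ times in each of the three positions. As $3\Delta\leq6(\Delta-2)$, this is a $(\Delta-2,6)$-detour system, and Theorem~\ref{th:upper} applies.

(b) Write $(u,i)$ for the port of $u$ in direction $i\in\mathbb{Z}_d$, and $\mathbf e_i$ for the $i$th unit vector. Let $\lambda=\min\{m,d\}-1$. For $j\in[\lambda]$, give $(u,i)$ the detour
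\[
(u,\,i+j),\quad(u+\mathbf e_{i+j},\,i),\quad(u+\mathbf e_{i+j}+j\mathbf e_i,\,i+j),\quad(u+j\mathbf e_i,\,i).
\]
These $\lambda$ detours are disjoint, and every port occurs exactly $\lambda$ times in each of the four positions. This is a $(\lambda,4)$-detour system, and $\Delta=d(m-1)$.

(c) Let $j=\lceil2/\alpha\rceil$. By the Moore bound, a graph on $n$ vertices with no cycle of length at most $2j$ has at most $2n^{1+1/j}$ edges. Remove from $G$, $\lceil\log n\rceil$ times in succession, a maximal set of edges with no such cycle. If $n$ is large in terms of $\alpha$, some edge remains. By maximality, each removed set contains a path of length less than $2j$ between the endpoints of this edge. By edge-transitivity, every edge has $\log n$ such disjoint paths, and Theorem~\ref{th:main} applies.

(d) For every fixed $\ell$, a given vertex lies on a cycle of length at most $\ell+1$ with probability at most $\frac1n\sum_{j\leq\ell+1}(np)^j=o(1)$. If it lies on no such cycle, all its neighbours are $(1,\ell)$-separable from it. Its degree tends to infinity in probability, so Theorem~\ref{th:lower} applies with $\theta=\ell$, with probability $1-o(1)$.
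\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Shannon48} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, 1948.

\bibitem{S92} L.~J. Schulman, ``Communication on noisy channels: A coding theorem for computation,'' in \emph{Proc. FOCS}, 1992.

\bibitem{S96} L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{RS94} S.~Rajagopalan and L.~Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. STOC}, 1994.

\bibitem{ABEGH19} N.~Alon, M.~Braverman, K.~Efremenko, R.~Gelles, and B.~Haeupler, ``Reliable communication over highly connected noisy networks,'' \emph{Distrib. Comput.}, vol.~32, 2019.

\bibitem{BEGH18} M.~Braverman, K.~Efremenko, R.~Gelles, and B.~Haeupler, ``Constant-rate coding for multiparty interactive communication is impossible,'' \emph{J. ACM}, vol.~65, no.~1, 2018.

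\bibitem{GK19} R.~Gelles and Y.~T. Kalai, ``Constant-rate interactive coding is impossible, even in constant-degree networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.

\bibitem{MG21} M.~Mukherjee and R.~Gelles, ``Multiparty interactive coding over networks of intersecting broadcast links,'' arXiv:2105.01506, 2021.

\bibitem{Gal} R.~G. Gallager, ``Finding parity in a simple broadcast network,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, 1988.

\bibitem{GKS} N.~Goyal, G.~Kindler, and M.~Saks, ``Lower bounds for the noisy broadcast problem,'' \emph{SIAM J. Comput.}, vol.~37, no.~6, 2008.

\bibitem{FP25} O.~Fischer and M.~Parter, ``All-to-all communication with mobile edge adversary: Almost linearly more faults, for free,'' arXiv:2505.05735, 2025.

\bibitem{PY19} M.~Parter and E.~Yogev, ``Low congestion cycle covers and their applications,'' in \emph{Proc. SODA}, 2019.

\bibitem{HS16} W.~M. Hoza and L.~J. Schulman, ``The adversarial noise threshold for distributed protocols,'' in \emph{Proc. SODA}, 2016.

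\bibitem{Val82} L.~G. Valiant, ``A scheme for fast parallel communication,'' \emph{SIAM J. Comput.}, vol.~11, no.~2, 1982.

\bibitem{For66} G.~D. Forney, \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{GPW17} M.~G\"o\"os, T.~Pitassi, and T.~Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.

\bibitem{MYZ25} X.~Mao, G.~Yang, and J.~Zhang, ``Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing,'' in \emph{Proc. ITCS}, 2025.

\bibitem{vanlint} J.~H. van Lint, \emph{Introduction to Coding Theory}, 3rd~ed. Springer, 1999.

\bibitem{MU05} M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}, 2nd~ed. Cambridge University Press, 2017.

\bibitem{AS} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley, 2016.

\bibitem{BF81} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, no.~1, 1981.

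\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:rs}}\label{app:rs}

Let $d_v(t)$ be the depth of the stack of $v$ after step $t$ of Algorithm~\ref{alg:rs}. Let $g_v(t)$ be the length of its longest prefix that agrees with the noiseless run, and put $\phi_v(t)=2g_v(t)-d_v(t)$. Then $\phi_v(0)=0$ and $\phi_v(t)\leq g_v(t)$. Every step changes $\phi_v$ by exactly one, so $\phi_v(t)$ has the parity of $t$.

\begin{claim}\label{claim:rs}
If $v$ decodes all its incoming streams correctly in step $t$, then $\phi_v(t)\geq\phi_u(t-1)+1$ for some $u$ that is either $v$ or a neighbour of $v$.
\end{claim}
\begin{IEEEproof}
All quantities without an argument refer to time $t-1$. If some neighbour has $\phi_u<\phi_v$, then $\phi_u\leq\phi_v-2$ by parity, and the claim holds for this $u$. Suppose then that $\phi_u\geq\phi_v$ for all neighbours. We show that $\phi_v$ increases.

If $g_v=d_v$, every neighbour has $g_u\geq\phi_u\geq d_v$, and so $v$ pushes a correct entry. If $g_v<d_v$, then a pop increases $\phi_v$, and it suffices to rule out a push. The sent part of an entry is computed by $\pi$ from the received parts up to that entry. So the first wrong entry, number $g_v+1$, has a wrong received part. If $v$ pushes, this part matches position $g_v$ of the neighbours' stacks, and hence some neighbour has $g_u<g_v$. A push also requires $d_u\geq d_v$. Together these give $\phi_u<\phi_v$, a contradiction.
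\end{IEEEproof}

Let $T=2(R+1)$, and suppose that the output of some party $v_T$ is wrong. Then $\phi_{v_T}(T)\leq g_{v_T}(T)<R+1$. We construct parties $v_{T-1},\ldots,v_0$ backwards, each equal or adjacent to the next, and follow the \emph{deficit} $t-\phi_{v_t}(t)$.

If $v_t$ decodes correctly in step $t$, let $v_{t-1}$ be the party given by Claim~\ref{claim:rs}. The deficit at time $t$ is then at most the deficit at time $t-1$. Otherwise, some stream decoded by $v_t$ is first wrong at a position $t-j$, where $j\geq1$. By Lemma~\ref{lem:tree} and the nearest-codeword rule, $v_t$ received a wrong symbol in at least $j/4$ of the steps $t-j,\ldots,t-1$. Put $v_{t-1}=\cdots=v_{t-j}=v_t$, and continue from time $t-j$. The deficit at time $t$ exceeds the deficit at time $t-j$ by at most $2j$.

The deficit is $0$ at time $0$ and more than $R+1$ at time $T$, and the intervals of steps used above are disjoint. Hence there are at least $(R+1)/8$ steps $i$ in which $v_i$ receives a wrong symbol. Given all earlier steps, a fixed party receives a wrong symbol in a fixed step with probability at most $c_0\Delta\cdot c_0^{-1}(2\Delta+2)^{-25}\leq(2\Delta+2)^{-24}$. There are at most $n(\Delta+1)^T$ sequences of parties and $2^T$ sets of steps. The simulation therefore fails with probability at most
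\[
n(2\Delta+2)^{T}(2\Delta+2)^{-3(R+1)}\leq n(2\Delta+2)^{-R}.
\]

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

Property~(ii) holds for $t=0$. For $t\geq1$, fix values of $\cH_{t-1}$ and $T_t$, and let $\nu$ be the conditional distribution of $X$. Let $\Omega_1$ be its support. As long as $\Omega_j\neq\emptyset$, choose an inclusion-maximal set $I_j$ of cells outside $F_{t-1}$ for which some contents $z_j$ satisfy
\begin{equation}\label{eq:heavy}
\nu(X_{I_j}=z_j\mid\Omega_j)\geq2^{-k|I_j|/2}.
\end{equation}
The empty set satisfies this condition, so $I_j$ exists. Put $P_j=\Omega_j\cap\{X_{I_j}=z_j\}$ and $\Omega_{j+1}=\Omega_j\setminus P_j$. The sets $P_j$ are nonempty and partition $\Omega_1$. Let $O_t$ be the index of the part that contains $X$, and let $F_t=F_{t-1}\cup I_{O_t}$.

Property~(i) is clear. If a nonempty set $I$ of cells outside $F_t$ violated~(ii) on the part $P_j$, then $I_j\cup I$ would satisfy~\eqref{eq:heavy}, contrary to maximality.

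For~(iii), write $\mathrm H$ for Shannon entropy. By~\eqref{eq:heavy},
\[
\sum_j\nu(P_j)\log\frac1{\nu(P_j)}\leq\frac k2\sum_j\nu(P_j)|I_j|+\sum_j\bigl(\nu(\Omega_j)-\nu(\Omega_{j+1})\bigr)\log\frac1{\nu(\Omega_j)}.
\]
The last sum is at most $\int_0^1\log\frac1z\,dz<2$. Thus $\mathrm H(O_t\mid\cH_{t-1},T_t)\leq\frac k2\,\ex|F_t\setminus F_{t-1}|+2$. The table is uniform and $\cH_N$ determines the contents of $F_N$, so
\[
k\,\ex|F_N|\leq\mathrm H(X)-\mathrm H(X\mid\cH_N)\leq\mathrm H(\cH_N)\leq2gN+\frac k2\,\ex|F_N|+2N .
\]
Hence $\ex|F_N|\leq\frac{4(g+1)N}{k}\leq gN$.

\end{document}
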